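\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\begin{document}
\title{\bf Joint Recovery of a Smooth Diffusivity and a Monotone State\\ of the One-Dimensional Quasilinear Diffusion Equation\\ from Passive Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
State estimation is studied for the equation $z_t=\Psi(z)_{xx}$ on an insulated interval, when both the initial state and the positive $\mathscr C^\infty$ diffusivity $\Psi'$ are unknown and no input is available. Among nonconstant monotone initial states of any size, the values of $z$ at the two ends for $t\ge0$, together with the single number $\Psi'''(m)$, where $m$ is the mean of $z$, determine the state and the diffusivity on the whole range of the state. An explicit family shows that this number cannot be dispensed with in general. It can be replaced by a third sensor at any interior point other than the midpoint. This yields an optimization-based adaptive observer that converges on every compact class of such systems. For analytic diffusivities, one end suffices and monotonicity is not needed, provided that $\Psi'(m)$ and $\Psi'''(m)$ are known.
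\end{abstract}

\section{Introduction}

In heat conduction, plasma transport and filtration, the diffusivity depends on the state, and the law of this dependence is often the least known part of the model. The state is not known either, since sensors are placed at only a few points.

For the insulated equation $z_t=\Psi(z)_{xx}$, Belhadjoudja and Morris constructed an observer from one boundary measurement, first with a bounded region of attraction \cite{BM1} and then with global exponential convergence in $L^1$ \cite{BM2}. Both observers contain a copy of the system, and so they need the exact function $\Psi$. In this paper, we ask whether the measurements can supply this function as well. The system has no input and relaxes to a constant, so that one cannot design an experiment or appeal to persistent excitation. All the information has to come from a single transient with an unknown initial state.

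The recovery of a state-dependent diffusivity is a classical problem \cite{CD,DuC,Lor,PR,EPS1,KR}, in which the initial state is given and the system is driven by known data. Unknown initial states are allowed in \cite{EPS2} and, for semilinear equations, in \cite{LLLZ}, but the nonlinearity is then found from infinitely many boundary inputs. The closest results with passive data concern linear equations. Suzuki and Murayama \cite{SM} recover a potential and the initial state from the two end temperatures when every mode is excited; see Feizmohammadi \cite{Fei} and Chen et al.\ \cite{Chen} for recent developments. We know of no earlier uniqueness theorem for a nonlinear diffusivity and an initial state from passive point measurements.

Our main result concerns smooth diffusivities and nonconstant monotone initial states. Such states arise after one face of a slab has been heated, as in the flash method \cite{flash}. We show that the two end temperatures leave at most one real number undetermined, namely the second derivative of the diffusivity at the final temperature. No analyticity, smallness or genericity is required. The exceptional number is not an artifact of the proof: the linear heat equation shares the end temperatures of one of its solutions with a whole family of nonlinear equations. One interior sensor, away from the midpoint, removes the ambiguity and leads to a convergent adaptive observer. We also treat the single output of \cite{BM2}, for nonconstant initial states that need not be monotone.

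There are two difficulties. The first is that the $j$-th Taylor coefficient of $\Psi$ enters the large-time expansion of the output with a rational factor $K_j$, which is a sum of terms of both signs. We prove by a $2$-adic argument that this factor vanishes only for $j=3$. When $j$ is a square, the coefficient competes with an unknown mode of the initial state, and a resonance separates the two. The second difficulty is that a smooth function is not determined by its Taylor series. We write the mismatch between two potentials in terms of the outputs, in the spirit of \cite{PR}. Because an isotherm reaches a sensor only at a later time, the resulting equation is driven by its own \emph{future} boundary values, and this coupling is neither small nor of lower order. We compute its limiting symbol in spaces with large exponential weights, and show that it can be inverted.

\section{Notations}

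We denote by $\mathscr H^{2+\beta}([0,1])$, $\beta\in(0,1)$, the usual H\"older space, and by $\|z\|_\infty$ the supremum of $|z|$ over $[0,1]\times[0,+\infty)$. The letters $c,C$ stand for positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

For $\gamma\in\mathbb R$, we let $\E_\gamma$ be the space of smooth functions $u$ on $\mathbb R\times(0,+\infty)$, $2\pi$-periodic in $x$, such that every derivative of $e^{\gamma t}u$, including that of order zero, is bounded on $\{t\ge t_1\}$ for every $t_1>0$. We set $\E_{\gamma+}:=\bigcup_{\gamma'>\gamma}\E_{\gamma'}$ and $\E_\infty:=\bigcap_\gamma\E_\gamma$. A \emph{diffusion coefficient} is a function $\theta$, even in $x$, with $\theta\asymp1$ and $\theta-1\in\E_{0+}$. Finally, $v_2$ is the $2$-adic valuation on $\mathbb Q$, with $v_2(0)=+\infty$.

\section{System Description}

We study the system
\[
\Sigma:\qquad z_t=\Psi(z)_{xx},\qquad z_x(0,t)=z_x(1,t)=0,\qquad z(x,0)=z_o(x),
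\]
for $x\in[0,1]$ and $t\ge0$.

\begin{definition}
A pair $(\Psi,z_o)$ is \emph{admissible} if $\Psi\in\mathscr C^\infty(\mathbb R)$, $\Psi'>0$, and $z_o\in\mathscr H^{2+\beta}([0,1])$ is nonconstant with $z_o'(0)=z_o'(1)=0$.
\end{definition}

The next statement collects standard facts: the existence theorem \cite[Chapter V, Theorem 7.4]{LSU}, applied after modifying $\Psi$ away from the range of $z_o$, the maximum principle, and the interior estimates of \cite[Chapters III--IV]{LSU}.

\begin{proposition}\label{prop}
For an admissible pair, $\Sigma$ has a unique classical solution on $[0,+\infty)$. It takes its values in $z_o([0,1])$. Its even $2$-periodic extension is smooth for $t>0$, and each derivative is bounded on $\{t\ge t_1\}$ for every $t_1>0$.
\end{proposition}

The mean $m:=\int_0^1z\,dx$ is conserved. By Lemma \ref{lead} below, there are an integer $n\ge1$ and $A\ne0$ such that
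\begin{equation}\label{index}
z(x,t)=m+Ae^{-\kappa t}\cos(n\pi x)+o(e^{-\kappa t}),\qquad\kappa:=n^2\pi^2\Psi'(m).
\end{equation}
We call $n$ the \emph{index} of the pair. It equals $1$ exactly when $z(\cdot,t)$ is monotone for some $t$. We also set
\[
\eta:=\Psi'''(m)/\Psi'(m).
\]
The goal is to recover $z$, and $\Psi'$ on $z_o([0,1])$, from the values of $z$ at a few points. Outside this interval, $\Psi'$ has no effect on the solution.

\section{Observer Design}

Fix $x_*\in(0,1)$ with $x_*\ne1/2$, and let $Y(t):=(z(0,t),z(x_*,t),z(1,t))$. The observer receives a signal $Y_{\rm meas}$ with $|Y_{\rm meas}-Y|\le\nu$, and has the following prior information.

\begin{assumption}\label{ass}
The true pair belongs to a set $\mathcal C$ of admissible pairs with monotone initial conditions, and $\mathcal C$ is compact in $\mathscr C^2_{loc}(\mathbb R)\times\mathscr C^1([0,1])$.
\end{assumption}

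For instance, $\mathcal C$ may be given by arbitrary local upper bounds on $|\Psi^{(j)}|$ for all $j\ge0$, a bound on $z_o$ in $\mathscr H^{2+\beta}$, and positive lower bounds on $\Psi'$ and $|z_o(1)-z_o(0)|$. No parametrization of $\Psi$ is involved. At time $T$, we use the full-information estimate (cf.\ \cite[Chapter 4]{RMD})
\[
\hat\Sigma:\qquad(\hat\Psi_T,\hat z_{o,T})\in\operatorname*{argmin}_{(\tilde\Psi,\tilde z_o)\in\mathcal C}\ \sup_{0\le t\le T}|\tilde Y(t)-Y_{\rm meas}(t)|,
\]
and denote by $\hat z_T$ the corresponding solution. Here and below, a tilde marks the objects attached to a second pair.

The behavior of $\hat\Sigma$ depends on which pairs have the same outputs. For two admissible pairs, let
\[
u:=\tilde z-z,\qquad f:=\tilde\Psi-\Psi,\qquad F:=f(z),\qquad\theta:=\int_0^1\tilde\Psi'(z+\vartheta u)\,d\vartheta.
\]
As in \cite{BM2}, but now with a mismatch term, we have
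\begin{equation}\label{err}
u_t=w_{xx},\qquad w:=\theta u+F.
\end{equation}

\section{Global Identifiability and Convergence}

We begin with what one boundary sensor determines.

\begin{theorem}\label{thm1}
Consider two admissible pairs with the same index $n$, such that $z(1,t)=\tilde z(1,t)$ for all large $t$. Then $m$, $\Psi'(m)$ and $\Psi''(m)$ are the same for both pairs and, uniformly in $x$,
\begin{equation}\label{third}
\tilde z-z=\frac{\tilde\eta-\eta}{4}A^3e^{-3\kappa t}\cos(n\pi x)\sin^2(n\pi x)+o(e^{-3\kappa t}).
\end{equation}
If $\eta=\tilde\eta$, then $\Psi^{(j)}(m)=\tilde\Psi^{(j)}(m)$ for all $j\ge1$, and $\tilde z-z$ decays faster than every exponential. If, in addition, $\Psi$ and $\tilde\Psi$ are real analytic, then $\Psi'=\tilde\Psi'$ and $z_o=\tilde z_o$.
\end{theorem}

The main result removes analyticity.

\begin{theorem}\label{thm2}
Consider two admissible pairs such that $z_o$ is monotone and $\tilde n=1$, the latter being true if $\tilde z_o$ is monotone. Suppose that
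\[
z(0,t)=\tilde z(0,t),\qquad z(1,t)=\tilde z(1,t)\qquad\forall t\ge0,
\]
and that one of the following conditions holds:
\begin{itemize}
\item[(a)] $\Psi'''(m)=\tilde\Psi'''(m)$;
\item[(b)] $z(x_*,t)=\tilde z(x_*,t)$ for all large $t$, at some $x_*\in(0,1)\setminus\{1/2\}$.
\end{itemize}
Then $\Psi'=\tilde\Psi'$ on $z_o([0,1])$, and $z=\tilde z$ on $[0,1]\times[0,+\infty)$.
\end{theorem}

\begin{theorem}\label{thm3}
Under Assumption \ref{ass}, the minimum in $\hat\Sigma$ is attained. For every $\varepsilon>0$, there exist $T_0,\nu_0>0$, depending only on $\varepsilon$, $\mathcal C$ and $x_*$, such that every minimizer satisfies
\[
\|\hat z_T-z\|_\infty+\max_{z_o([0,1])}|\hat\Psi_T'-\Psi'|\le\varepsilon\qquad\text{whenever } T\ge T_0\text{ and }\nu\le\nu_0.
\]
\end{theorem}

\begin{remark}
By \eqref{index}, pairs with the same output at $x=1$ have the same index if and only if $\Psi'(m)=\tilde\Psi'(m)$. Some condition of this kind is needed. For an odd integer $l\ge3$, the function $z(1-l(1-x),t)$ solves $\Sigma$ with potential $\Psi/l^2$, and has the same end values and the same $\eta$. If (b) holds at an irrational $x_*$, then \eqref{index} gives $\cos(\tilde n\pi x_*)=\cos(\pi x_*)$, and $\tilde n=1$ is automatic. The three outputs then distinguish a pair with monotone $z_o$ from all admissible pairs, in the sense of Theorem \ref{thm2}.
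\end{remark}

\begin{remark}
If $z_o$ is not monotone but $n=1$, then Theorem \ref{thm2} applies from any time $t_0$ at which $z(\cdot,t_0)$ is monotone. It determines the state for $t\ge t_0$, and the diffusivity on the range of $z(\cdot,t_0)$.
\end{remark}

\subsection{Preliminary Lemmas}

Until the end of the proof of Theorem \ref{thm2}, we use the variables $\pi x$ and $\pi^2\Psi'(m)t$, the state $z-m$, and the potential $(\Psi(m+\cdot)-\Psi(m))/\Psi'(m)$. Thus $z$ is even and $2\pi$-periodic in $x$, and
\begin{equation}\label{norm}
m=0,\qquad\Psi(0)=0,\qquad\Psi'(0)=1,\qquad\eta=\Psi'''(0).
\end{equation}
The first four lemmas rely on classical ideas: asymptotic expansions as in \cite{FS}, the Liouville transformation, and exponential weights placed in spectral gaps as in \cite{AN}.

\begin{lemma}\label{asym}
Let $u\in\E_0$ be even.
\begin{itemize}
\item[(i)] If $u_t-u_{xx}\in\E_\gamma$, where $\gamma>0$ is not the square of an integer, then $u-\sum_{0\le p<\sqrt\gamma}c_pe^{-p^2t}\cos px\in\E_\gamma$ for some real numbers $c_p$.
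\item[(ii)] Let $\theta$ be a diffusion coefficient and $u_t-(\theta u)_{xx}\in\E_\gamma$, with $0<\gamma\le+\infty$. Then either $u\in\E_{\gamma'}$ for all $\gamma'<\gamma$, or $u-c_pe^{-p^2t}\cos px\in\E_{p^2+}$ for some integer $p\ge0$ and some $c_p\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The cosine coefficients of $u$ satisfy $\dot u_p+p^2u_p=r_p$, where $|r_p(t)|\le C_N(1+p)^{-N}e^{-\gamma t}$ for $t\ge1$ and all $N$. If $p^2<\gamma$, then $u_p(t)=c_pe^{-p^2t}-\int_t^\infty e^{-p^2(t-t')}r_p(t')\,dt'$. If $p^2>\gamma$, integration from $t=1$ gives $|u_p(t)|\le C_N(1+p)^{-N}e^{-\gamma t}$. This bounds the $x$-derivatives of the remainder, and the equation bounds the others.

(ii) Let $\theta-1\in\E_\delta$ with $\delta>0$, and suppose that $\gamma_0:=\sup\{\gamma':u\in\E_{\gamma'}\}<\gamma$. Choose a non-square $\gamma_1$ with $\gamma_0<\gamma_1<\min\{\gamma,\gamma_0+\delta\}$. Then $u_t-u_{xx}\in\E_{\gamma_1}$, and (i) applies. Since $u\notin\E_{\gamma_1}$, some $c_p$ is nonzero, and we take the first one.
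\end{proof}

Next, we reduce the principal part of \eqref{err} to constant coefficients.

\begin{lemma}\label{liou}
Let $\theta$ be a diffusion coefficient, and let $u,F\in\E_\infty$ be even and satisfy \eqref{err}. Define
\[
\ell(t):=\frac1\pi\int_0^\pi\theta^{-1/2}dx,\qquad\xi:=\frac1{\ell(t)}\int_0^x\theta^{-1/2}dx',\qquad\tau:=\int_0^t\ell^{-2}dt'.
\]
This change of variables fixes the ends $0,\pi$ and preserves parity and the spaces $\E_\gamma$. There is an even function $\Gamma>0$, with $\Gamma,1/\Gamma\in\E_0$, such that $W:=w/\Gamma$ and $\Phi:=F/\Gamma$ satisfy
\begin{equation}\label{nf}
W_\tau-W_{\xi\xi}+qW=\Phi_\tau+(b\Phi)_\xi+q_1\Phi,
\end{equation}
where $q,q_1\in\E_0$ are even and $b\in\E_0$ is odd.
\end{lemma}
\begin{proof}
The first claim holds because $\xi-x\in\E_0$ is odd, $\xi_x\asymp1$, $\ell\asymp1$ and $\ell-1\in\E_{0+}$; in particular, $\tau-t$ is bounded. Substituting $u=(w-F)/\theta$ in \eqref{err} and multiplying by $\ell^2\theta$, we obtain
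\[
\left(\partial_\tau+b\,\partial_\xi-\ell^2\theta_t/\theta\right)(w-F)=w_{\xi\xi}+b_0w_\xi,\qquad b:=\ell^2\xi_t,\quad b_0:=\ell^2\theta\xi_{xx}.
\]
Since $b$ and $b_0$ are odd and periodic, $\Gamma:=\exp\big(\frac12\int_0^\xi(b-b_0)\,d\xi'\big)$ is even and periodic. The substitution $w=\Gamma W$ removes the term in $W_\xi$ and gives \eqref{nf}.
\end{proof}

When the original variables play no role, we write $(x,t)$ for $(\xi,\tau)$ in \eqref{nf}. From now on,
\[
s:=(N+1/2)^2,\quad N\text{ a large integer},\qquad\text{so that}\qquad|s-p^2|\ge\sqrt s/2\quad\forall p\in\mathbb Z.
\]
Constants never depend on $s$.

\begin{lemma}\label{flat}
If $\theta$ is a diffusion coefficient, and $u\in\E_\infty$ is even and solves $u_t=(\theta u)_{xx}$, then $u=0$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{liou} with $F=0$. Given $t_2>0$, let $\chi(t)$ be smooth, zero for $t\le t_2/2$ and one for $t\ge t_2$. The function $U:=e^{st}\chi W$ satisfies $U_t-U_{xx}-sU=-qU+e^{st}\chi'W$. Plancherel's theorem gives $\frac12\sqrt s\,|U|_{L^2}\le C|U|_{L^2}+Ce^{st_2}$ on $(0,\pi)\times\mathbb R$. Letting $s\to+\infty$, we find $W=0$ for $t>t_2$.
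\end{proof}

\begin{lemma}\label{lead}
For an admissible pair, $z-Ae^{-n^2t}\cos nx\in\E_{n^2+}$ for some $n\ge1$ and $A\ne0$. If $n=1$, then $z(\cdot,t)$ is monotone on $[0,\pi]$ for large $t$. If $z_o$ is nonincreasing on $[0,\pi]$, then $n=1$ and, for each $t_0>0$,
\begin{equation}\label{hopf}
-z_x\ge ce^{-t}\sin x\qquad\text{on }[0,\pi]\times[t_0,+\infty).
\end{equation}
\end{lemma}
\begin{proof}
The identity $\frac d{dt}\int z^2=-2\int\Psi'(z)z_x^2$ and Poincar\'e's inequality give exponential decay in $L^2$. Proposition \ref{prop}, the inequality $|\partial_x^jz|_{L^2}^2\le|z|_{L^2}|\partial_x^{2j}z|_{L^2}$ and the equation then give $z\in\E_{0+}$. Hence $z_t=(\theta z)_{xx}$ with the diffusion coefficient $\theta=\int_0^1\Psi'(\vartheta z)\,d\vartheta$, and the expansion follows from Lemmas \ref{asym}(ii) and \ref{flat}. The $x$-derivative of the remainder vanishes at $0$ and $\pi$. Thus, if $n=1$, we have $z_x=-(A+o(1))e^{-t}\sin x$, uniformly in $x$.

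The flux $J:=\Psi(z)_x$ solves $J_t=(\Psi'(z)J_x)_x$ and vanishes at both ends. If $z_o$ is nonincreasing, the strong maximum principle and Hopf's lemma give \eqref{hopf} on compact subintervals of $t>0$. Therefore $\cos nx$ is monotone on $[0,\pi]$, so that $n=1$, and \eqref{hopf} holds for large $t$ as well.
\end{proof}

We now turn to the factors that multiply the Taylor coefficients of $\Psi$. For $k\in\{-j,-j+2,\dots,j\}$, let $P_j(k):=2^{-j}\binom j{(j+k)/2}$. This is the law of a sum of $j$ independent random signs, and $\cos^jx=\sum_kP_j(k)\cos kx$.

\begin{lemma}\label{arith}
Let $j\ge2$ be an integer that is not a square. If $j\ne3$, then
\[
K_j:=\sum_kP_j(k)\frac{k^2}{j-k^2}\ne0.
\]
\end{lemma}
\begin{proof}
Let $k_0\in\{0,1\}$ have the parity of $j$, and set $k_l:=k_0+2l$, $L:=\lfloor j/2\rfloor$ and $Q_r(k):=\prod_{l<r}(k^2-k_l^2)$. The moment of order $2r$ of a sum of $j'\ge0$ independent signs is a polynomial in $j'$ of degree $r$, with leading coefficient $(2r-1)!!$. The same is therefore true of the mean of $Q_r$. This mean vanishes for $j'=k_0,\dots,k_{r-1}$, because $Q_r$ is then zero at every value of the sum. Hence,
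\[
\sum_kP_j(k)Q_r(k)=(2r-1)!!\prod_{l<r}(j-k_l).
\]
On the support of $P_j$, Newton's interpolation formula reads
\[
\frac1{j-k^2}=\sum_{r=0}^L\frac{Q_r(k)}{\prod_{l\le r}(j-k_l^2)}.
\]
Since $k^2/(j-k^2)=-1+j/(j-k^2)$, it follows that
\[
K_j=-1+\sum_{r=0}^La_r,\qquad a_0=\frac j{j-k_0},\qquad a_{r+1}=\varrho_ra_r,\qquad\varrho_r:=\frac{(2r+1)(j-k_r)}{j-k_{r+1}^2}.
\]
Note that $j-k_r=2(L-r)$, so that the recursion gives $a_r=0$ for $r>L$.

\emph{Case $j\equiv0$ or $1\pmod4$.} Every $j-k_l^2$ is divisible by $4$. For $1\le l\le L$, we get $v_2(a_L/a_{L-l})\le v_2(2^ll!)-2l<0$. Also $v_2(a_0)\le0$. Thus $a_L$ has a smaller valuation than all other terms, including $-1$, and $K_j\ne0$.

In the two remaining cases, $v_2(j-k_l^2)=1$ for all $l$, and hence $v_2(\varrho_r)\ge0$ for all $r$.

\emph{Case $j\equiv2\pmod4$.} Here $a_0=1$, $a_1=j/(j-4)$ has valuation $0$, and $v_2(\varrho_1)\ge1$. Hence $v_2(K_j)=0$.

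\emph{Case $j\equiv3\pmod4$, $j\ne3$.} Let $\mu:=v_2(j-3)$. The numbers
\[
-1+a_0+a_1=\frac{(j-3)(j+3)}{(j-1)(j-9)},\qquad a_2=\frac{3j(j-3)}{(j-9)(j-25)}
\]
have valuations $\mu-1$ and $\mu-2$. Since $4$ divides $j-7$, we have $v_2(\varrho_3)\ge1$, so that $v_2(a_r)\ge\mu-1$ for $r\ge4$. Moreover,
\[
1+\varrho_r=\frac{2\,[(r+1)j-1-4(r+1)^2]}{j-(2r+3)^2}.
\]
The bracket is even when $r$ is even. For $r=2$, it equals $3j-37$, which is divisible by $4$. Consequently, $v_2(a_r+a_{r+1})\ge\mu$ for every even $r\ge2$, and $v_2(K_j)=\mu-1<+\infty$.
\end{proof}

The last three lemmas are needed only for Theorem \ref{thm2}. The first one labels each point by the time $r^2/2$ that its isotherm takes to reach the boundary.

\begin{lemma}\label{iso}
Let $Z\in\E_1$ be even, $y(t):=Z(0,t)$ and $t_0>0$. Suppose that, for $t\ge t_0$ and $x\in[0,\pi]$,
\[
-Z_x\ge ce^{-t}\sin x,\qquad-Z_t(0,t)\ge ce^{-t},\qquad Z_t(\pi,t)\ge ce^{-t}.
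\]
Then the equation $Z(X,t)=y(t+r^2/2)$ defines a diffeomorphism $r\mapsto X(r,t)$ from $(0,+\infty)$ onto $\{x\in(0,\pi):Z(x,t)>0\}$. Uniformly in $r>0$ and $t\ge t_0$,
\[
X\asymp\min\{r,1\},\quad X\le\pi-c,\quad0<X_r\le C,\quad|X_t|\le CX,\quad|X_{rt}|\le CX_r.
\]
Moreover, $X_r\to\lambda(t):=(Z_t(0,t)/Z_{xx}(0,t))^{1/2}$ as $r\to0$, uniformly in $t\ge t_0$.
\end{lemma}
\begin{proof}
Integrating in time, we see that $y$ decreases to zero and that $Z(\pi,t)\le-ce^{-t}$. As $|Z_x|\le Ce^{-t}$, the unique zero of $Z(\cdot,t)$ in $(0,\pi)$ stays away from $\pi$. Up to this zero, $-Z_x\asymp e^{-t}x$. Thus $X$ is well defined. With $\sigma:=t+r^2/2$,
\[
e^{-t}X^2\asymp y(t)-Z(X,t)=y(t)-y(\sigma)\asymp e^{-t}\min\{r,1\}^2.
\]
Differentiating the definition of $X$, we obtain
\[
X_r=\frac{r\dot y(\sigma)}{Z_x},\qquad X_t=\frac{\dot y(\sigma)-Z_t}{Z_x},\qquad\frac{X_{rt}}{X_r}=\frac{\ddot y(\sigma)}{\dot y(\sigma)}-\frac{Z_{xx}X_t+Z_{xt}}{Z_x},
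\]
where the derivatives of $Z$ are taken at $(X,t)$. The first formula gives $0<X_r\le Cre^{-r^2/2}/X\le C$. By evenness, $|Z_t-\dot y(t)|\le Ce^{-t}X^2$ and $|Z_{xt}|\le Ce^{-t}X$. Together with $|\dot y(\sigma)-\dot y(t)|\le Ce^{-t}X^2$, this gives the other two bounds. Finally, Taylor's formula gives $XX_r=\lambda^2r(1+O(r^2))$ as $r\to0$, uniformly in $t$, with $\lambda\asymp1$. Integrating, we find $X=\lambda r(1+O(r^2))$, and hence $X_r=\lambda+O(r^2)$.
\end{proof}

We next construct test functions for \eqref{nf}. For a function $U$ of $t\in\mathbb R$, and possibly of one more variable, let $\|U\|_s$ be the $L^2$ norm of $e^{-st}U$. We use the two-sided Laplace transform $\widehat U(\zeta):=\int_{\mathbb R}e^{-\zeta t}U\,dt$ on the line $\zeta=s+\mathrm i\omega$. Let $\mathcal H_s$ be the Hilbert space of pairs $h=(h_0,h_1)$ of functions of $t$ with
\[
|h|_s^2:=\frac1{2\pi}\int_{\mathbb R}|\zeta|^{1/2}|\widehat h|^2d\omega<+\infty.
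\]
The same norm is used for scalar functions.

Write $\alpha:=\sqrt\zeta=\alpha_1+\mathrm i\alpha_2$ with $\alpha_1>0$. From $\alpha_1^2=s+\alpha_2^2$, we get $\sqrt s\le|\alpha|\le\sqrt s+2|\alpha_2|$ and $0\le\alpha_1-\sqrt s\le\alpha_2^2/(2\sqrt s)$. Hence $|\cos\pi\alpha_1|\le Cs^{-1/2}\cosh\pi\alpha_2$. The identities
\[
|\sin\pi\alpha|^2=\cosh^2\pi\alpha_2-\cos^2\pi\alpha_1,\qquad\Big|\tan\frac{\pi\alpha}2\Big|^2=\frac{\cosh\pi\alpha_2-\cos\pi\alpha_1}{\cosh\pi\alpha_2+\cos\pi\alpha_1}
\]
then show that, for large $s$ and uniformly in $\omega$,
\begin{equation}\label{trig}
|\sin\pi\alpha|\ge ce^{\pi|\alpha_2|},\qquad|\tan(\pi\alpha/2)|=1+O(s^{-1/2}).
\end{equation}

\begin{lemma}\label{test}
Let $q$ be bounded and Lipschitz on $[0,\pi]\times\mathbb R$. Let $a>0$, $d(x):=\min\{x,\pi-x\}$ and $G:=e^{-asd^2}$. For $h\in\mathcal H_s$, define $V^0$ by
\[
\widehat{V^0}(x,\zeta):=\frac{\widehat h_0\cos\alpha(\pi-x)+\widehat h_1\cos\alpha x}{\alpha\sin\pi\alpha}.
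\]
For large $s$, there is $V^1$, depending linearly on $h$, such that $V:=V^0+V^1$ satisfies
\begin{gather}
V_t+V_{xx}=qV,\qquad V_x(0,\cdot)=h_0,\qquad V_x(\pi,\cdot)=-h_1,\label{adj}\\
\|V\|_s+\|V_x\|_s+\|V_{xx}\|_s+\|V_t\|_s\le Cs^{1/4}|h|_s.\label{glob}
\end{gather}
Furthermore, for nonnegative integers $j,l,k$ with $j+2l\le k+2$,
\begin{align}
\|Gd^k\partial_x^j\partial_t^lV^0\|_s&\le Cs^{(j+2l-k-2)/2}|h|_s,\label{V0}\\
\|Gd^k\partial_x^j\partial_t^lV^1\|_s&\le Cs^{(j+2l-k-2)/2-1/4}|h|_s\qquad\text{if }j\le2,\ j+2l\le4.\label{V1}
\end{align}
The constant in \eqref{V0} depends only on $a$ and $k$.
\end{lemma}
\begin{proof}
The function $V^0$ solves \eqref{adj} with $q=0$. By \eqref{trig},
\[
|\zeta^l\partial_x^j\widehat{V^0}|\le C|\alpha|^{j+2l-1}e^{-|\alpha_2|d}|\widehat h|.
\]
We have $Ge^{-|\alpha_2|d}\le Ce^{-|\alpha|d/2}$, and the $L^2(0,\pi)$ norm of $d^ke^{-|\alpha|d/2}$ is at most $C|\alpha|^{-k-1/2}$. Since $|\alpha|\ge\sqrt s$, this proves \eqref{V0}. Without the factor $G$, we use $\int_0^\pi e^{-2|\alpha_2|d}dx\le C/(1+|\alpha_2|)\le C\sqrt s/|\alpha|$, which proves \eqref{glob} for $V^0$.

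Let $\mathcal G$ be the inverse of $\partial_t+\partial_x^2$ with homogeneous Neumann conditions. It multiplies the $p$-th cosine coefficient of the Laplace transform by $(\zeta-p^2)^{-1}$. From $|\zeta-p^2|\ge\max\{\sqrt s/2,|\omega|\}$, we get $|\zeta|+p^2\le7\sqrt s\,|\zeta-p^2|$. As $|\zeta|\ge s$, it follows that
\begin{equation}\label{green}
\|\partial_x^j\partial_t^l\mathcal GU\|_s\le7s^{(j+2l-3)/2}\|U_t\|_s\qquad\text{for }j\le2,\ j+2l\le4.
\end{equation}
Also $s\|U\|_s\le\|U_t\|_s$, so that $\|(qU)_t\|_s\le C\|U_t\|_s$. For large $s$, the map $U\mapsto\mathcal G(qU)$ thus has norm at most $1/2$ with respect to $\|U_t\|_s$. The equation $V=V^0+\mathcal G(qV)$ then has a unique solution, and $\|(qV)_t\|_s\le Cs^{1/4}|h|_s$. We apply \eqref{green} to $V^1=\mathcal G(qV)$. This gives \eqref{glob} and, since $Gd^k\le Cs^{-k/2}$, also \eqref{V1}.
\end{proof}

We can now prove the key lemma. It concerns \eqref{nf} when the source is made of future boundary values of the solution.

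\begin{lemma}\label{key}
For every $C_0\ge1$, there is $\varepsilon\in(0,1/2)$ with the following property. Let $W,\Phi\in\E_\infty$ be even and satisfy \eqref{nf}, with coefficients as in Lemma \ref{liou}, and let $g_i(t):=W(i\pi,t)$ for $i=0,1$. Let $t_1>0$ and $\delta\in(0,1)$. Let $X_i,\rho_i$ be smooth functions of $r>0$ and $t\ge t_1$ with $X_i(0^+,t)=0$ and
\begin{gather}
\begin{gathered}
C_0^{-1}\min\{r,1\}\le X_i\le\pi-C_0^{-1},\qquad0<\partial_rX_i\le C_0,\\
|\partial_tX_i|\le C_0X_i,\qquad|\rho_i|+|\partial_t\rho_i|\le C_0\partial_rX_i,
\end{gathered}\label{H1}\\
|\partial_rX_i-1|+|\rho_i-1|\le\varepsilon\qquad\text{for }r\le\delta.\label{H2}
\end{gather}
Set $\mathcal R_0U:=\rho_0\,U(X_0,t)$ and $\mathcal R_1U:=\rho_1\,U(\pi-X_1,t)$, and suppose that
\begin{equation}\label{H3}
\int_0^\pi\Phi U\,dx=\sum_{i=0,1}\int_0^\infty g_i(t+r^2/2)\,(\mathcal R_iU)(r,t)\,dr
\end{equation}
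whenever $t\ge t_1$ and $U(\cdot,t)$ is integrable. Then $g_0=g_1=0$ on $[t_1,+\infty)$.
\end{lemma}
\begin{proof}
We extend $q,q_1,b,X_i,\rho_i$ to $t<t_1$ by their values at $t_1$. Given $h\in\mathcal H_s$, we take $V$ from Lemma \ref{test} with $a:=1/(8C_0^2)$, and define
\[
B:=V_t+bV_x-q_1V,\qquad(\mathcal SR)(t):=\int_0^\infty R(r,t-r^2/2)\,dr,\qquad\mathcal Th:=(\mathcal S\mathcal R_0B,\ \mathcal S\mathcal R_1B).
\]
We first show that $I-\mathcal T$ is invertible on $\mathcal H_s$, and then conclude by duality. By symmetry, it is enough to estimate the first component of $\mathcal Th$, and we drop the subscript from $X_0,\rho_0,\mathcal R_0$.

\emph{Step 1: negligible terms.} The Laplace transform of $\mathcal SR$ is $\int_0^\infty e^{-\zeta r^2/2}\widehat R\,dr$. Since $\int_0^\infty(1+|\zeta|r^2)^{-2}dr=C|\zeta|^{-1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{radon}
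|\mathcal SR|_s\le C\mathcal N(R),\qquad\mathcal N(R):=\|e^{-sr^2/2}R\|_s+\|r^2e^{-sr^2/2}R_t\|_s,
\end{equation}
with an absolute constant. By \eqref{H1}, $d(X)\asymp X\asymp\min\{r,1\}$ and $d(X)\le C_0r$. For $r\ge\delta'\ge0$, we therefore have
\[
e^{-sr^2/2}\le e^{-s\delta'^2/8}G(X),\qquad r^2e^{-sr^2/2}\le Ce^{-s\delta'^2/8}G(X)d(X)^2.
\]
Moreover, $(\mathcal RU)_t=\rho_tU+\rho X_tU_x+\rho U_t$ and $\rho^2+\rho_t^2\le CX_r$. The change of variable $x=X(r,t)$ yields
\begin{equation}\label{pull}
\mathcal N(1_{r\ge\delta'}\mathcal RU)\le Ce^{-s\delta'^2/8}[U],\qquad[U]:=\|GU\|_s+\|Gd^2U_t\|_s+\|Gd^3U_x\|_s.
\end{equation}
By \eqref{V0} and \eqref{V1}, $[V^0_t]\le C|h|_s$ and $[B-V_t^0]\le Cs^{-1/4}|h|_s$. We use \eqref{pull} with $\delta'=\delta$ for $V_t^0$, and with $\delta'=0$ for $B-V_t^0$. This gives
\begin{equation}\label{s1}
\mathcal N\big(\mathcal RB-1_{r<\delta}\mathcal RV_t^0\big)\le C\big(s^{-1/4}+e^{-s\delta^2/8}\big)|h|_s.
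\end{equation}

\emph{Step 2: replacing $X$ by $r$.} Let $\mathcal DU:=1_{r<\delta}(\rho\,U(X,t)-U(r,t))$. By \eqref{H2}, $|X-r|\le\varepsilon r$ for $r<\delta$. Hence, for such $r$,
\[
|\mathcal DU|\le\varepsilon|U(r,t)|+2\int_{1-\varepsilon}^{1+\varepsilon}r|U_x(\vartheta r,t)|\,d\vartheta.
\]
Here $\vartheta r<3/2$, so that $d(\vartheta r)=\vartheta r$, and $e^{-sr^2/2}\le G(\vartheta r)$. We apply Minkowski's inequality and \eqref{V0} with $(j,l,k)=(0,1,0)$, $(1,1,1)$, $(0,2,2)$ and $(1,2,3)$. The power of $s$ is zero in each case, and so
\[
\|e^{-sr^2/2}\mathcal DV_t^0\|_s+\|r^2e^{-sr^2/2}\mathcal DV_{tt}^0\|_s\le C_1\varepsilon|h|_s,
\]
where $C_1$ depends only on $C_0$. Furthermore,
\[
(\mathcal DV_t^0)_t=\mathcal DV_{tt}^0+1_{r<\delta}\big(\rho_tV_t^0(X,t)+\rho X_tV_{xt}^0(X,t)\big).
\]
As in Step 1, the last term contributes at most $C(\|Gd^2V_t^0\|_s+\|Gd^3V_{xt}^0\|_s)\le Cs^{-1}|h|_s$ to $\mathcal N$. Consequently,
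\begin{equation}\label{s2}
\mathcal N(\mathcal DV_t^0)\le(C_1\varepsilon+Cs^{-1})|h|_s.
\end{equation}

\emph{Step 3: the limiting symbol.} What remains is $\mathcal S(1_{r<\delta}V_t^0(r,t))$. With $v=\alpha r$, its Laplace transform equals
\[
\frac1{\sin\pi\alpha}\int_0^{\alpha\delta}e^{-v^2/2}\big(\widehat h_0\cos(\pi\alpha-v)+\widehat h_1\cos v\big)\,dv.
\]
By Cauchy's theorem, replacing the path by $[0,+\infty)$ amounts to adding the integral over the ray $v=\alpha\delta+v'$, $v'\ge0$. On this ray, $\operatorname{Re}(v^2)\ge s\delta^2+v'^2$, and both cosines are bounded by $e^{\pi|\alpha_2|}$. By \eqref{trig}, the change is at most $Ce^{-s\delta^2/2}|\widehat h|$. Define
\begin{align*}
I_1&:=\int_0^\infty e^{-v^2/2}\cos v\,dv=\sqrt{\frac\pi{2e}}>\frac34,\\
I_2&:=\int_0^\infty e^{-v^2/2}\sin v\,dv=e^{-1/2}\int_0^1e^{v^2/2}dv\in\Big(\frac35,1\Big),
\end{align*}
and let $\mathcal M$ be the multiplier on $\mathcal H_s$ with symbol
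\[
I_2\begin{pmatrix}1&0\\0&1\end{pmatrix}+\frac{I_1}{\sin\pi\alpha}\begin{pmatrix}\cos\pi\alpha&1\\1&\cos\pi\alpha\end{pmatrix}.
\]
Combining this computation with \eqref{radon}, \eqref{s1} and \eqref{s2}, we find that $\mathcal T-\mathcal M$ has norm at most $C_2\varepsilon+o(1)$ as $s\to+\infty$, where $C_2$ depends only on $C_0$. We fix $\varepsilon$ so that $C_2\varepsilon<1/6$.

The symbol has the orthogonal eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $I_2+I_1\cot(\pi\alpha/2)$ and $I_2-I_1\tan(\pi\alpha/2)$. By \eqref{trig}, their distance to $1$ is at least $I_1-(1-I_2)-o(1)$, which exceeds $1/3$ for large $s$. Thus $I-\mathcal T$ is invertible for large $s$, and its inverse has norm at most $6$.

\emph{Step 4: duality.} Let $t_3>t_2>t_1$, and let $\chi(t)$ be smooth, zero for $t\le t_1$ and one for $t\ge t_2$. We extend $g=(g_0,g_1)$ by zero to $t<t_1$. We multiply \eqref{nf} by $\chi V$ and integrate by parts over $(0,\pi)\times\mathbb R$, which is allowed by \eqref{glob} and $W,\Phi\in\E_\infty$. Since $W_x$ and $b$ vanish at both ends, \eqref{adj} gives
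\[
\int\chi\,g\cdot h\,dt=\iint\chi\Phi B\,dx\,dt-\iint\chi'(W-\Phi)V\,dx\,dt.
\]
By \eqref{H3} and Fubini's theorem,
\[
\iint\chi\Phi B\,dx\,dt-\int\chi\,g\cdot\mathcal Th\,dt=\sum_i\iint\big(\chi(t)-\chi(t+r^2/2)\big)g_i(t+r^2/2)\,\mathcal R_iB\,dr\,dt.
\]
The last integrand vanishes for $t\ge t_2$. Moreover, $g$ is bounded and $\int_0^\infty|\mathcal R_iB|\,dr\le C_0\int_0^\pi|B|\,dx$. Using \eqref{glob}, we deduce that
\[
\Big|\int\chi\,g\cdot(h-\mathcal Th)\,dt\Big|\le C\int_{-\infty}^{t_2}\int_0^\pi(|B|+|V|)\,dx\,dt\le Cs^{1/4}e^{st_2}|h|_s.
\]
Let $\psi$ be a pair of smooth functions with compact support in $(t_3,+\infty)$, and choose $h:=(I-\mathcal T)^{-1}\psi$. Then $|h|_s\le6|\psi|_s\le6\|\psi'\|_s\le Ce^{-st_3}$. Letting $s\to+\infty$, we obtain $\int g\cdot\psi\,dt=0$. Since $t_3>t_1$ and $\psi$ are arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

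Evaluating \eqref{index} at the sensor gives $m=\tilde m$ and $\kappa=\tilde\kappa$. As the indices agree, $\Psi'(m)=\tilde\Psi'(m)$, and both pairs can be normalized as in \eqref{norm} by the same change of variables. Then $f(0)=f'(0)=0$, the function $\theta$ in \eqref{err} is a diffusion coefficient, and $u(\pi,t)=0$ for large $t$. The last property excludes the second alternative of Lemma \ref{asym}(ii).

Suppose first that $f$ vanishes at $0$ to a finite order $j\ge2$, with leading Taylor coefficient $c_f\ne0$. Set $\gamma:=jn^2$. By Lemma \ref{lead}, $F-c_fA^je^{-\gamma t}\cos^jnx\in\E_{\gamma+}$. Lemma \ref{asym}(ii) gives $u\in\E_{\gamma'}$ for all $\gamma'<\gamma$. Hence $(\theta-1)u\in\E_{\gamma+}$, and
\[
u_t-u_{xx}-c_fA^je^{-\gamma t}(\cos^jnx)_{xx}\in\E_{\gamma+}.
\]
A particular solution of the heat equation with this explicit source is
\[
U:=c_fA^je^{-\gamma t}\sum_kP_j(k)\phi_k(t)\cos knx,\qquad\phi_k(t):=\begin{cases}k^2/(j-k^2)&\text{if }k^2\ne j,\\-\gamma t&\text{if }k^2=j.\end{cases}
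\]
Lemma \ref{asym}(i), applied to $u-U$, gives
\begin{equation}\label{exp}
u-U-\sum_{0\le p\le\sqrt\gamma}c_pe^{-p^2t}\cos px\in\E_{\gamma+}.
\end{equation}
We evaluate \eqref{exp} at $x=\pi$, where $u=0$ for large $t$ and $\cos kn\pi=(-1)^{jn}$ for all $k$ in the sum. First, $c_p=0$ whenever $p^2<\gamma$. If $j$ were a square, $\sqrt j$ would have the parity of $j$, so that $P_j(\pm\sqrt j)>0$. Then $U(\pi,t)$ would contain a nonzero multiple of $te^{-\gamma t}$, which no other term can cancel. Thus neither $j$ nor $\gamma$ is a square. It follows that $u-U\in\E_{\gamma+}$ and $K_j=0$, and Lemma \ref{arith} forces $j=3$.

In this case, $f''(0)=0$, $c_f=(\tilde\eta-\eta)/6\ne0$, and
\[
\sum_kP_3(k)\phi_k\cos knx=\frac38(\cos nx-\cos3nx)=\frac32\cos nx\,\sin^2nx,
\]
which proves \eqref{third}.

Otherwise, $f$ vanishes to infinite order at $0$. By the above, this happens exactly when $\eta=\tilde\eta$. Then $F\in\E_\infty$, and Lemma \ref{asym}(ii) gives $u\in\E_\infty$, so that \eqref{third} holds again. If $f$ is analytic, then $f=0$, and Lemma \ref{flat} gives $u=0$. \qed

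\subsection{Proof of Theorem \ref{thm2}}

By Lemma \ref{lead}, $n=1$, and Theorem \ref{thm1} applies. Under (a), we have $\eta=\tilde\eta$. Under (b), the same equality follows from \eqref{third}, because $\cos(\pi x_*)\sin^2(\pi x_*)\ne0$. The preceding proof then shows that $u,F\in\E_\infty$. After a reflection, we may assume that $z_o$ is nonincreasing on $[0,\pi]$.

We apply Lemma \ref{liou}, and set $Z(\xi,\tau):=z(x,t)$ and $y_i(\tau):=Z(i\pi,\tau)$. At both ends, $u=0$ and $z_x=0$. Hence, at the end $i\pi$,
\[
g_i:=W=\frac{f(y_i)}\Gamma,\qquad\theta=\tilde\Psi'(y_i),\qquad Z_\tau=\ell^2\Psi'(y_i)z_{xx},\qquad Z_{\xi\xi}=\ell^2\theta z_{xx}.
\]
Since $\sin\xi\asymp\sin x$ and $\tau-t$ is bounded, \eqref{hopf} shows that Lemma \ref{iso} applies, from any positive time, to $Z(\xi,\tau)$ and to $-Z(\pi-\xi,\tau)$. Let $X_0$ and $X_1$ be the resulting maps. The limits of $\partial_rX_i$ at $r=0$ are
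\[
\lambda_i(\tau)=\big(\Psi'(y_i)/\tilde\Psi'(y_i)\big)^{1/2}.
\]
As $r$ varies, the points $\xi_0:=X_0$ and $\xi_1:=\pi-X_1$ cover $(0,\pi)$ exactly once, apart from the zero of $Z$. At these points, $F=f(y_i(\tau+r^2/2))$. Therefore, \eqref{H3} holds with
\[
\rho_i(r,\tau):=\frac{\Gamma(i\pi,\tau+r^2/2)}{\Gamma(\xi_i(r,\tau),\tau)}\,\partial_rX_i(r,\tau).
\]

Define
\[
\tau^\star:=\inf\{\tau>0:\ g_0=g_1=0\text{ on }[\tau,+\infty)\}\in[0,+\infty],
\]
and suppose that $\tau^\star>0$. Fix $\tau_0\in(0,\tau^\star)$. By Lemma \ref{iso} and $\Gamma,1/\Gamma\in\E_0$, the bounds \eqref{H1} hold for $\tau\ge\tau_0$ with some $C_0$. In addition, $\partial_rX_i$ and $\rho_i$ tend to $\lambda_i$ as $r\to0$, uniformly in $\tau\ge\tau_0$. Let $\varepsilon$ be given by Lemma \ref{key} for this $C_0$.

If $\tau^\star=+\infty$, we use that $\lambda_i\to1$ as $\tau\to+\infty$, since $f'(0)=0$. If $\tau^\star<+\infty$, then $f(y_i)=0$ and $\dot y_i\ne0$ on $[\tau^\star,+\infty)$, so that $f'(y_i)=0$ and $\lambda_i=1$ there. In both cases, there is $\tau_1\in[\tau_0,\tau^\star)$ with $|\lambda_i-1|\le\varepsilon/4$ on $[\tau_1,+\infty)$. Then \eqref{H2} holds on this half-line for a small enough $\delta$. Lemma \ref{key} gives $g_0=g_1=0$ on $[\tau_1,+\infty)$, which contradicts the definition of $\tau^\star$.

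Hence $f(y_i(\tau))=0$ for all $\tau>0$. The two outputs start from the two extreme values of $z_o$ and tend to $0$. By continuity, $f=0$ on the whole range of $z_o$, and so $\Psi'=\tilde\Psi'$ there. Finally, $F=0$, and Lemma \ref{flat} gives $u=0$. \qed

\subsection{Proof of Theorem \ref{thm3}}

We return to the original variables. By compactness, all solutions with data in $\mathcal C$ take values in one compact interval $\mathcal I$, on which $\Psi'\asymp1$ and $|\Psi''|\le C$ uniformly over $\mathcal C$. The maximum principle for the flux gives $|z_x|\le C$, and the energy identity gives $|z(\cdot,t)-m|_{L^2}\le Ce^{-ct}$. For two pairs in $\mathcal C$, Young's inequality yields
\[
\frac12\frac d{dt}|u|_{L^2}^2=-\int_0^1\tilde\Psi'(\tilde z)u_x^2\,dx-\int_0^1\big(\tilde\Psi'(\tilde z)-\Psi'(z)\big)z_xu_x\,dx\le C|u|_{L^2}^2+C\max_{\mathcal I}|f'|^2.
\]
We use Gr\"onwall's inequality on bounded time intervals, the uniform decay for large times, and Agmon's inequality $\max_x|u|\le C|u|_{L^2}^{1/2}$. They show that the map from a pair in $\mathcal C$ to its solution is continuous for $\|\cdot\|_\infty$. In particular, the minimum in $\hat\Sigma$ is attained. It is at most $\nu$, so that the output of a minimizer differs from $Y$ by at most $2\nu$ on $[0,T]$.

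Suppose that the conclusion fails for some $\varepsilon$. Then there are true pairs and minimizers with error larger than $\varepsilon$, along a sequence with $T\to+\infty$ and $\nu\to0$. Passing to a subsequence, they converge to two pairs in $\mathcal C$ whose error is at least $\varepsilon$ and whose three outputs agree for all $t\ge0$. This contradicts Theorem \ref{thm2}. \qed

\section{Example}

We show here that conditions (a) and (b) cannot both be dropped. For $A>0$ and $\epsilon\ge0$, let
\[
\Psi_\epsilon'(z):=\frac1{1+\epsilon z^2},\qquad z_\epsilon(x,t):=\frac{y(t)\cos\pi x}{\sqrt{1+\epsilon\,y(t)^2\sin^2\pi x}},\qquad y(t):=Ae^{-\pi^2t}.
\]
For $\epsilon=0$, this is the first mode of the heat equation. For $\epsilon>0$, define $v$ by $\sinh v=\sqrt\epsilon\,y(t)\sin\pi x$. Up to scaling, the graph of $v$ is a known explicit solution of the curve shortening flow, often called the hairclip; see \cite{NIW,BV}. Differentiating, we find
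\[
v_x=\pi\sqrt\epsilon\,z_\epsilon,\qquad v_t=-\pi^2\tanh v,\qquad v_{xx}=-(\pi^2+v_x^2)\tanh v.
\]
Thus $v_t=\Psi_\epsilon'(z_\epsilon)v_{xx}$, and one more derivative in $x$ shows that $z_\epsilon$ solves $\Sigma$. It is decreasing in $x$, because $v_{xx}<0$ on $(0,1)$.

For every $\epsilon$, we have
\[
z_\epsilon(0,t)=y(t),\qquad z_\epsilon(1/2,t)=0,\qquad z_\epsilon(1,t)=-y(t),
\]
whereas $\eta=-2\epsilon$. Sensors at the two ends and at the midpoint therefore cannot tell these systems apart, although their states and their diffusivities all differ.

Moreover, $|z_\epsilon(\cdot,t)-z_0(\cdot,t)|_{L^1}\sim\frac{\epsilon A^3}{3\pi}e^{-3\pi^2t}$ as $t\to+\infty$ for $\epsilon>0$. An observer that uses only the end values, and does not know $\Psi$, returns the same estimate for both systems. Its $L^1$ error cannot be $o(e^{-3\kappa t})$ for both, where $\kappa=\pi^2$. The order of the ambiguity in \eqref{third} is thus attained.

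\section{Conclusion and Perspectives}

For a smooth positive diffusivity and a nonconstant monotone initial state, one free relaxation of an insulated rod identifies both, within this class and on the range of the state. It is enough to record the two ends for all times and either to know $\Psi'''(m)$ or to record one interior point other than the midpoint. With the interior sensor, the full-information observer converges on every compact class of such pairs and tolerates small bounded noise.

Several questions are left open. Theorem \ref{thm3} gives no rate, and $\hat\Sigma$ requires a nonconvex minimization, so that a stability estimate and a recursive design would be valuable. Our proofs use all the derivatives of $\Psi$, and do not cover the class $\mathscr C^3$ of \cite{BM2}. For nonanalytic diffusivities, we do not know whether uniqueness extends to the times before the profile becomes monotone. Nor do we know whether every pair belongs to an exact one-parameter family with the same end values, as in the example.

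\end{document}
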